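\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Random Bar Charts Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Bar Charts Packing Problem (BCPP), $n$ bar charts (BCs) have to be placed in a unit-height strip so that they occupy as few cells as possible. Algorithms for it have been tested on BCs whose bar heights are independent and uniform on $(0,1]$. We ask how much space an optimal packing of such BCs leaves empty. If every BC has $l$ bars and $l$ is fixed, then the expected waste is $\Theta(\sqrt n)$ for $l\le3$, $\Theta(\sqrt n\log^{3/4}n)$ for $l=4$, and $\Theta(n^{1-1/\lceil l/2\rceil})$ for $l\ge5$. Polynomial algorithms attain these orders. For a fixed mixture of lengths, the exponent of the waste is determined by a linear covering system. If the common length $l$ depends on $n$, then the expected optimum is $nl-(1+o(1))\,n\min\{l/2,\ 2\ln n/\ln\ln n\}$. So the strip can be filled almost completely up to the sharp threshold $l\sim4\ln n/\ln\ln n$.
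\end{abstract}

\section{Introduction}
A project for the development of an oil field can be described by its annual production volumes, that is, by a bar chart (BC). When several projects share a pipeline, their starting years should be chosen so that the pipeline is never overloaded and the last project ends early. This application led Erzin, Melidi, Nazarenko and Plotnikov \cite{EMNP} to the Bar Charts Packing Problem (BCPP). In their experiment, the heights of the bars are independent and uniform on $(0,1]$. On large instances the optimum is unknown, and the algorithms are compared with a lower bound supplied by a solver. This raises a question. How long is an optimal packing of $n$ random BCs, and how does the answer depend on the number $l$ of bars in a BC? The expected total height of the bars is $nl/2$, so the quantity to be found is the \emph{waste}, the area left empty.

The known guarantees for BCPP concern the worst case. Two-bar charts can be packed in polynomial time into at most $2\,OPT+1$ cells \cite{EMNP}. If each of them has a bar higher than $1/2$, then the estimates $\frac32OPT$ \cite{Big}, $\frac{16}{11}OPT$ \cite{Shenmaier} and $\frac43OPT+\frac23$ \cite{Kononov} are known. The first two of these papers introduced the use of matchings and of paths of overlapping BCs, which our algorithms also employ. Exact methods were developed in \cite{Barkel}, and more experiments with uniform heights are reported in \cite{Posteriori}. We know of no probabilistic analysis of BCPP.

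For $l=1$, BCPP is the Bin Packing Problem, and its expected waste is $\Theta(\sqrt n)$ \cite{Lueker}. If BCs that share a cell are required to start in the same cell, we get $l$-dimensional vector packing. Karp, Luby and Marchetti-Spaccamela \cite{KLM}, whose work is the closest to ours, packed random vectors two to a bin and found the waste to be of order $n^{1-1/l}$ for $l\ge3$. For $l=2$, their method leads to the up-right matching problem, in which $\Theta(\sqrt n\log^{3/4}n)$ points remain unmatched \cite{Leighton,Rhee,Shor}. The best upper bounds that these results give for BCPP are thus $O(\sqrt n\log^{3/4}n)$ for $l=2$ and $O(n^{1-1/l})$ for $l\ge3$.

We show that neither bound is tight, and we find the true order for every fixed $l$. Our main result (Theorem~\ref{t:main}) is that, for independent uniform heights,
\begin{equation}\label{e:main}
\E\,OPT-\frac{nl}{2}=
\begin{cases}
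\Theta(\sqrt n), & l=1,2,3;\\
\Theta(\sqrt n\log^{3/4}n), & l=4;\\
\Theta(n^{1-1/\lceil l/2\rceil}), & l\ge5.
\end{cases}
\end{equation}
The dimension is halved because BCs can be laid in two rows like bricks, so that the two halves of a BC are matched separately. The lower bounds hold for all packings, with any number of bars in a cell.

The cases $l=3$ and $l=4$ both lead to planar matching, yet their answers differ. A three-bar chart can enter the planar matching with either its first two or its last two bars, and we prove that this choice removes the logarithm. It is known that a choice between two random points reduces discrepancy \cite{Azar,Dwivedi}. Those results concern bins and rectangles, whereas we need all monotone regions and cannot lose a logarithmic factor.

We also treat two extensions of the same random model. For a fixed mixture of lengths, we determine the exponent of the waste. For a common length $l=l(n)$, we determine the asymptotic number of cells saved by overlapping. The latter question is the analog of one solved for random superstrings \cite{Alexander}. There the saving per string is of order $\ln n$, while for long BCs it turns out to be $2\ln n/\ln\ln n$.

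Section 2 defines the model and recalls facts about matchings. Section 3 presents the brickwork algorithm $B$, and Section 4 refines it for three bars. The lower bounds and the main theorem are in Section 5. Sections 6 and 7 deal with mixed lengths and with long BCs. Section 8 lists open questions.

\section{Formulation of the problem}
A strip of height 1 is divided into unit cells $1,2,\ldots$. Each BC $i$ of an $n$-element set $S$ is a sequence of $l_i\le l$ unit-width bars with heights $h_i^1,\ldots,h_i^{l_i}\in(0,1]$. Let $\nu$ be the number of all bars and $H$ their total height. We write $l$-BCPP when $l_i=l$ for all $i$.

\begin{definition}
A \emph{packing} $p$ puts the bars of each BC $i$, in order, into the cells $p(i),\ldots,p(i)+l_i-1$, so that the total height in every cell is at most 1. Its \emph{length} $L(p)$ is the number of non-empty cells, and $OPT$ is the minimum length.
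\end{definition}

\begin{definition}
The \emph{gap} of a non-empty cell is 1 minus the total height of its bars. The \emph{waste} of a packing is the sum of all gaps, $L(p)-H$. We put $W=OPT-H$.
\end{definition}

\textbf{Throughout, the heights are independent and uniform on $(0,1]$, and the problem is to estimate $\E W=\E\,OPT-\nu/2$.}\\

Until Section 7, $l$ is fixed, $n\to\infty$, and hidden constants may depend on $l$. We ignore events of probability zero. Time is measured in arithmetic operations.

\begin{definition}
Vectors $u,v\in[0,1]^k$ \emph{fit} if $u+v\le\one$ coordinatewise, where $\one=(1,\ldots,1)$. For finite sets $X,X'\subset[0,1]^k$, the \emph{deficiency} $\dfc(X,X')$ is the number of vectors of $X$ left unmatched by a maximum matching of fitting pairs between $X$ and $X'$.
\end{definition}

Adding or deleting a vector changes the deficiency by at most 1. Let $d_k(m)$ be the expected deficiency when $X$ and $X'$ each consist of $m$ vectors, all independent and uniform. We put $d_0(m)=0$. Dropping a coordinate preserves fitting, so $d_k(m)$ is non-decreasing in $k$.

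\begin{definition}
A set $U\subseteq[0,1]^k$ is an \emph{up-set} if $u\in U$ and $u\le u'\le\one$ imply $u'\in U$. The \emph{discrepancy} of $X$ is
$\disc X=\sup_U\big|\,|X\cap U|-|X|\vol U\,\big|$, where $U$ ranges over the up-sets.
\end{definition}

The next two lemmas are known.

\begin{lemma}\label{l:hall}
If $|X|=|X'|$, then $\dfc(X,X')\le\disc X+\disc X'$.
\end{lemma}
\begin{proof}
By Hall's theorem, the deficiency equals $|A|-|\Gamma(A)|$ for some $A\subseteq X$, where $\Gamma(A)$ consists of the vectors of $X'$ that fit a vector of $A$. Let $U$ be the smallest up-set containing $A$. Then $U'=\{v:\one-v\notin U\}$ is an up-set of volume $1-\vol U$, and $\Gamma(A)=X'\setminus U'$. Hence the deficiency is at most $|X\cap U|+|X'\cap U'|-|X'|\le\disc X+\disc X'$.\qed
\end{proof}

Put $f_1(m)=\sqrt m$, $f_2(m)=\sqrt m\log^{3/4}m$, and $f_k(m)=m^{1-1/k}$ for $k\ge3$.

\begin{lemma}\label{l:known}{\rm\cite{KLM,Leighton,Rhee,Shor}}
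For every fixed $k\ge1$, $d_k(m)=O(f_k(m))$. Moreover, $d_2(m)=\Omega(f_2(m))$.
\end{lemma}
\begin{proof}
For $m$ independent uniform numbers, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW} gives
\begin{equation}\label{e:dkw}
\E\disc X=O(\sqrt m).
\end{equation}
With Lemma~\ref{l:hall}, this settles $k=1$. For $k=2$, replace each $v\in X'$ by $\one-v$. The claim becomes the up-right matching theorem, whose lower bound is in \cite{Shor} and whose upper bound is in \cite{Leighton,Rhee}.

For $k\ge3$, we recall the chaining argument (see \cite{Dudley}). Divide $[0,1)^k$ into half-open cubes of side $2^{-j}$. For an up-set $U$, let $U_j$ be the union of the cubes inside $U$, and $V_j$ the union of the cubes that meet both $U$ and its complement. A diagonal row of cubes in direction $\one$ has at most one cube in $V_j$. So $V_j$ has at most $k2^{j(k-1)}$ cubes and volume at most $k2^{-j}$. Only these cubes are refined in passing to level $j+1$. Therefore, as $U$ varies, the sets $U_j\setminus U_{j-1}$ and $V_j$ take $\exp O(2^{j(k-1)})$ values, all of volume $O(2^{-j})$.

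Let $2^J\le m^{1/k}<2^{J+1}$. By Bernstein's inequality, for $j\le J$, the largest deviation from its mean of the number of points in one of these sets has expectation $O(\sqrt{m2^{j(k-2)}})$. Since $U_J\subseteq U\cap[0,1)^k\subseteq U_J\cup V_J$, we get
$\E\disc X=O\big(\sum_{j\le J}\sqrt{m2^{j(k-2)}}+m2^{-J}\big)=O(m^{1-1/k})$.\qed
\end{proof}

\section{Brickwork algorithm $B$}
Consider $l$-BCPP. The \emph{$k$-head} of a BC is the vector of its first $k$ heights, and the \emph{$k$-tail} is the vector of its last $k$ heights. If the $k$-tail of BC $i$ fits the $k$-head of BC $j$, then these bars can share $k$ cells. We represent this by an arc $(i,j)$ of weight $k$.

Algorithm $B$ has integer parameters $k_1,k_2\ge0$ with $k_1+k_2\le l$. Let $m=\lfloor n/2\rfloor$, let $S_1$ consist of the first $m$ BCs, and let $S_2$ consist of the next $m$.

At the first stage, we find a maximum matching between the $k_1$-tails of $S_1$ and the $k_1$-heads of $S_2$. We also find one between the $k_2$-tails of $S_2$ and the $k_2$-heads of $S_1$. A matching with parameter 0 is omitted. The matching procedure receives only the lexicographically sorted lists of vectors, without the numbers of their BCs. The resulting arcs form disjoint paths and cycles.

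At the second stage, we delete one arc from each cycle. We lay out every path with the overlaps given by its arcs, and put the paths, including isolated BCs, one after another. The head and the tail used in a BC are disjoint, so only consecutive BCs of a path share cells. Thus we get a packing, whose length is $nl$ minus the total weight of the remaining arcs.

\begin{lemma}\label{l:B}
Let $k=\max\{k_1,k_2\}$. Algorithm $B$ takes $O(ln^2+n^{2.5})$ time, and the expected length of its packing is at most
$$nl-(k_1+k_2)m+k\,(2d_k(m)+1+\ln n).$$
\end{lemma}
\begin{proof}
The time is that of building two bipartite graphs and finding maximum matchings in them. After the first stage, the expected weight of the arcs is at least $(k_1+k_2)m-2kd_k(m)$. Each cycle costs at most $k$, so it remains to count the cycles. There are none unless $k_1,k_2\ge1$.

The four lists are made of different bars. Hence, given the sorted lists, the four bijections from list positions to BCs are independent and uniform. Complete both matchings to perfect ones, disregarding fitting, by a rule that depends only on the sorted lists. Following the two perfect matchings in turn gives a uniform random permutation of $S_1$. It has $\sum_{j\le m}1/j\le1+\ln n$ cycles on average, and every cycle of arcs yields one of them.\qed
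\end{proof}

\begin{corollary}\label{c:B}
For $l$-BCPP with fixed $l$, algorithm $B$ with $k_1=\lfloor l/2\rfloor$ and $k_2=\lceil l/2\rceil$ has expected waste $O(f_{\lceil l/2\rceil}(n))$.
\end{corollary}

\section{3-BCPP}
Let BC $i$ have heights $(a_i,b_i,c_i)$. Algorithm $B$ splits $S$ without looking at the heights. Algorithm $B_3$ chooses the split. It colors the BCs red and blue so that both the red 2-tails and the blue 2-heads are spread over the square more evenly than random points. It has three stages.

At the first stage, put $N=128\lceil\sqrt n/128\rceil$ and $q=\lfloor n/N\rfloor$. The last $n-qN<N$ BCs will be packed separately. Sort the other $n'=qN$ BCs by increasing $b_i$ and cut the list into \emph{groups} $t=1,\ldots,q$ of $N$ BCs each.

At the second stage, we color each group. Let $M=N/128$. For $s\in[0,1]$, let $F(s)$ be the number of BCs of the group with $c_i\le s$, and let $\Phi(s)=F(s)-Ns$. We smooth $\Phi$ by a Lipschitz envelope:
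\begin{equation}\label{e:T}
T(s)=\max\Big\{\inf_{s'\in[0,1]}\Big(\Phi(s')+\frac N6|s-s'|\Big),\ -\frac N6\min\{s,1-s\}\Big\}.
\end{equation}
The function $T$ is piecewise linear and $(N/6)$-Lipschitz. Also $T(0)=T(1)=0$, because $\Phi(0)=\Phi(1)=0$. So $\widetilde F(s)=Ns+T(s)$ is an increasing bijection from $[0,1]$ to $[0,N]$. The function $R(x)=\frac N2\widetilde F^{-1}(x)$ grows from 0 to $N/2$ with slopes in $[3/7,3/5]$. Therefore, the \emph{quotas}
$$r_u=\lfloor R(128u)\rfloor-\lfloor R(128(u-1))\rfloor,\qquad u=1,\ldots,M,$$
lie in $[48,80]$ and sum to $N/2$. Sort the group by increasing $c_i$ and cut it into $M$ \emph{$c$-blocks} of 128 BCs. In the same way, obtain quotas $r'_v$ and \emph{$a$-blocks} from the numbers $a_i$. We look for a coloring with $r_u$ red BCs in the $u$th $c$-block and $r'_v$ blue BCs in the $v$th $a$-block, for all $u,v$. This is a maximum flow problem, described in the proof of Lemma~\ref{l:flow}. If it has no solution, we say that the group \emph{fails}, and we color any $N/2$ of its BCs red and the others blue.

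At the third stage, we find a maximum matching between the red 2-tails and the blue 2-heads, and another between the blue 1-tails and the red 1-heads. The colors depend on the heights, so the cycle count of Lemma~\ref{l:B} does not apply. Instead, we patch the cycles, as is done for the traveling salesman problem with a graded matrix \cite{Gilmore}. Delete an arc of weight 1 from each cycle. The first bar $\alpha$ and the last bar $\gamma$ of the resulting path satisfy $\alpha+\gamma\le1$. Order these paths by increasing $\gamma$. Then the last bar of each path fits the first bar of the next, and we join them by new arcs of weight 1. All cycles together thus cost at most one cell. Finally, we lay out the paths as in algorithm $B$.

The next proof uses the classical counting argument for the expansion of a random graph \cite{Pinsker}.

\begin{lemma}\label{l:flow}
A group fails with probability at most $2/M$.
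\end{lemma}
\begin{proof}
Form a bipartite multigraph on the $c$-blocks and the $a$-blocks, with an edge for each BC joining its two blocks. All degrees are 128. Give each edge capacity 1, directed toward the $a$-block. Join a source to the $u$th $c$-block with capacity $r_u$, and join the $v$th $a$-block to a sink with capacity $128-r'_v$. The edges used by an integer flow of value $N/2$ form the required red set.

The groups depend only on the $b_i$, so the $a$-order and the $c$-order of a group are independent and uniform. Let $Z$ consist of a set $A$ of $c$-blocks and a set $A'$ of $a$-blocks, with $|Z|=z\in[1,M]$, and put $\sigma=z/M$. The number $e(A,A')$ of edges inside $Z$ is hypergeometric with mean $128|A||A'|/M\le32z\sigma$. Chernoff's bound, which holds for sampling without replacement \cite{Hoeffding}, gives
$$\Pr\big(e(A,A')\ge48z\big)\le\Big(\frac{2\sigma}3e^{1-2\sigma/3}\Big)^{48z}\le\big(0.94\,\sigma^{1/3}\big)^{48z}.$$
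Here we used $\sigma e^{-\sigma}\le1/e$ and $\frac23e^{1/3}<0.94$. There are at most $(2e/\sigma)^z$ sets of size $z$, and $2e\cdot0.94^{48}<1/2$. So the probability that some such $Z$ contains at least $48z$ edges is at most $\sum_{z\ge1}2^{-z}z/M=2/M$.

Suppose that there is no such $Z$. Then, for every vertex set $Z=A\cup A'$, the number $\partial Z$ of edges with exactly one end in $Z$ is at least $32\min\{|Z|,2M-|Z|\}$. Denote by a bar the complement within one side, and put
$$\Sigma=\sum_{u\in A}(r_u-64)+\sum_{v\in A'}(r'_v-64).$$
We have $128(|A|-|A'|)=e(A,\overline{A'})-e(\overline A,A')$. Hence the cut whose source side consists of the source and $Z$ has capacity
$$\sum_{u\notin A}r_u+e(A,\overline{A'})+\sum_{v\in A'}(128-r'_v)=\frac N2+\frac{\partial Z}2-\Sigma.$$
The $2M$ numbers $r_u-64$ and $r'_v-64$ lie in $[-16,16]$ and sum to zero. So $\Sigma\le16\min\{|Z|,2M-|Z|\}\le\partial Z/2$. Every cut has capacity at least $N/2$, and the flow exists.\qed
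\end{proof}

For a group, let $D(s)$ be the number of its red BCs with $c_i\le s$, minus $Ns/2$. Put
$$Y(s)=\sup_{s'\in[0,1]}\Big(|\Phi(s')-\Phi(s)|-\frac N6|s'-s|\Big)\ge0.$$

\begin{lemma}\label{l:Y}
There is an absolute constant $C$ such that $\E\,e^{Y(s)/20}\le C$ for each $s$. If the group does not fail, then $|D(s)|\le Y(s)+81$ for all $s$.
\end{lemma}
\begin{proof}
Let $\xi_j$ be the number of the $c_i$ of the group in $(s,s+j/N]$, minus its mean. If $s'\le1$ and $j-1\le N(s'-s)\le j$, then $\xi_{j-1}-1\le\Phi(s')-\Phi(s)\le\xi_j+1$. The intervals to the left of $s$ are treated in the same way. So, for $y\ge0$, the event $Y(s)>y+2$ implies that $|\xi_j|>y+j/6$ for some $j\ge1$ on one of the two sides. The variance of $\xi_j$ is at most $j$, and Bernstein's inequality bounds the probability of the last event by $2e^{-(y+j/6)/13}$. Summing over $j$ gives $\Pr(Y(s)>y+2)=O(e^{-y/13})$, which proves the first claim.

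The infimum in \eqref{e:T} lies between $\Phi(s)-Y(s)$ and $\Phi(s)$. Taking $s'\in\{0,1\}$ in the definition of $Y(s)$ shows that the other term in \eqref{e:T} is at most $\Phi(s)+Y(s)$. Hence $|\widetilde F(s)-F(s)|\le Y(s)$.

Let $\rho(x)$ be the number of red BCs among the first $x$ in the $c$-order. If the quotas are met, then $\rho=\lfloor R\rfloor$ at the ends of the blocks. Both functions are non-decreasing, so $|\rho(x)-R(x)|\le81$ for all integers $x\in[0,N]$. It remains to note that $D(s)=\rho(F(s))-R(\widetilde F(s))$ and that $R$ is 1-Lipschitz.\qed
\end{proof}

\begin{lemma}\label{l:disc}
The sets $X=\{(b_i,c_i):i\text{ is red}\}$ and $X'=\{(a_i,b_i):i\text{ is blue}\}$ have expected discrepancy $O(\sqrt n)$.
\end{lemma}
\begin{proof}
We consider $X$; for $X'$, exchange $a$ with $c$ and red with blue. Write $D_t$ and $Y_t$ for the functions of group $t$. Call a sequence $s_1\ge\ldots\ge s_q$ in $\{0,1/q,\ldots,1\}$ a \emph{staircase}. There are $\binom{2q}{q}\le4^q$ staircases. The $Y_t$ are independent, so Jensen's inequality and Lemma~\ref{l:Y} give
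$$\E\max\sum_tY_t(s_t)\le20\ln(4^qC^q)=O(q),$$
where the maximum is over the staircases. In a failed group, $|D_t|\le N$. By Lemma~\ref{l:flow}, such groups contribute at most $qN\cdot2/M=256q$ in expectation. Thus $\Lambda=\max\sum_t|D_t(s_t)|$ satisfies $\E\Lambda=O(q)=O(\sqrt n)$.

Let $\eta$ be the maximum of $|b_i-t/q|$ over all groups $t$ and all BCs $i$ in group $t$. Applying \eqref{e:dkw} to the $b_i$ gives $\E\eta=O(n^{-1/2})$.

Take an up-set $U\subseteq[0,1]^2$. Let $\psi(b)$ be the length of its section $\{c:(b,c)\in U\}$, with $\psi=0$ for $b<0$ and $\psi=1$ for $b>1$. The function $\psi$ is non-decreasing, so
$$s_t=1-\frac{\lceil q\psi(t/q+\eta)\rceil}q\qquad\text{and}\qquad s'_t=1-\frac{\lfloor q\psi(t/q-\eta)\rfloor}q$$
are staircases. For a BC of group $t$, the point $(b_i,c_i)$ is in $U$ if $c_i>s'_t$, and only if $c_i>s_t$ (almost surely no $c_i$ is a multiple of $1/q$). The group has $\frac N2(1-s)-D_t(s)$ red BCs with $c_i>s$. Comparing the sums with the integral of $\psi$, we get
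$$\frac1q\sum_t(1-s_t)\le\vol U+\eta+\frac2q,\qquad\frac1q\sum_t(1-s'_t)\ge\vol U-\eta-\frac1q.$$
Hence $\disc X\le\Lambda+\frac{n'}2(\eta+2/q)$, and the expectation of this is $O(\sqrt n)$.\qed
\end{proof}

\begin{theorem}\label{t:three}
For 3-BCPP with independent uniform heights, algorithm $B_3$ builds in polynomial time a packing with expected waste $O(\sqrt n)$.
\end{theorem}
\begin{proof}
Apart from sorting, the algorithm computes $2q$ piecewise linear functions with $O(N)$ pieces, $q$ maximum flows and two maximum matchings. So it is polynomial.

By Lemmas~\ref{l:hall} and~\ref{l:disc}, the first matching has expected deficiency $O(\sqrt n)$. The red numbers $a_i$ are obtained from all $n'$ numbers $a_i$ by removing the blue ones. Also, $U\times[0,1]$ is an up-set for each up-set $U\subseteq[0,1]$. So the discrepancy of the red $a_i$ is at most that of all the $a_i$ plus $\disc X'$. Its expectation is $O(\sqrt n)$ by \eqref{e:dkw} and Lemma~\ref{l:disc}. The same holds for the blue $c_i$, so the second matching also has expected deficiency $O(\sqrt n)$.

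After patching, the expected weight of the arcs is at least $3n'/2-O(\sqrt n)$. The expected length is therefore at most $3n/2+O(\sqrt n)$.\qed
\end{proof}

\section{Lower bounds}
In the next definition and lemma, the lengths $l_i\le l$ may differ. Two BCs that share a cell in a packing are \emph{partners}, and their common cells form their \emph{overlap}.

\begin{definition}
A BC is \emph{$k$-regular} in a packing if each of its cells holds exactly two bars and each of its overlaps has at most $k$ cells.
\end{definition}

The overlaps of a $k$-regular BC $i$ partition its cells into intervals. We call a partner \emph{inner} if its overlap contains neither the first nor the last cell of $i$. An inner partner lies entirely within the cells of $i$, so it is shorter than $i$. At most two partners of $i$ are not inner.

\begin{lemma}\label{l:regular}
For all $k\ge1$ and $\delta\in(0,1)$, the expected number of BCs that are not $k$-regular in an optimal packing is at most
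$$6\,\E W/\delta+l^2n^2\delta^{k+1}+4nl\delta+2\sqrt{nl}.$$
\end{lemma}
\begin{proof}
Call a cell \emph{tight} if it holds exactly two bars and its gap is at most $\delta$. Let $m_j$ be the number of cells with $j$ bars, and let $g$ be the number of bars higher than $1-\delta$. Then $m_1\le g+W/\delta$. Since $OPT\ge H$,
$$\sum_{j\ge3}jm_j\le3\sum_{j\ge3}(j-2)m_j=3(\nu-2\,OPT+m_1)\le3|\nu-2H|+3m_1.$$
The two-bar cells that are not tight hold at most $2W/\delta$ bars. So at most $6W/\delta+4g+3|\nu-2H|$ BCs have a bar outside the tight cells. Here $\E g\le nl\delta$ and $\E|\nu-2H|\le\sqrt{nl/3}$.

Any other BC that is not $k$-regular shares $k+1$ consecutive tight cells with one partner. There are at most $l^2n^2$ ways to choose two BCs and $k+1$ consecutive bars in each. For each choice, the $k+1$ sums of corresponding heights all lie in $[1-\delta,1]$ with probability at most $\delta^{k+1}$.\qed
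\end{proof}

\begin{theorem}\label{t:main}
For $l$-BCPP with fixed $l$ and independent uniform heights, $\E W$ is $\Theta(\sqrt n)$ if $l\le3$, $\Theta(\sqrt n\log^{3/4}n)$ if $l=4$, and $\Theta(n^{1-1/\lceil l/2\rceil})$ if $l\ge5$. These orders are attained by algorithm $B_3$ for $l=3$ and by algorithm $B$ for $l\ne3$.
\end{theorem}
\begin{proof}
The upper bounds are Corollary~\ref{c:B} and Theorem~\ref{t:three}. We prove the lower bounds.

\emph{Case $l\le3$.} We argue as for bin packing \cite{Lueker}. No two bars higher than $1/2$ share a cell. So $W$ is at least the positive part of the number of such bars minus $H$. This difference is a sum of $\nu$ independent copies of a bounded non-constant variable with mean zero. The central limit theorem gives $\E W=\Omega(\sqrt n)$. This argument applies to BCs of any lengths.

\emph{Case $l\ge5$.} Let $k=\lceil l/2\rceil$. With equal lengths there are no inner partners, and $2(k-1)<l$. So no BC is $(k-1)$-regular. Lemma~\ref{l:regular} with $\delta=(2l^2n)^{-1/k}$ gives $n\le6\,\E W/\delta+n/2+o(n)$. Hence $\E W=\Omega(n^{1-1/k})$.

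\emph{Case $l=4$.} Lemma~\ref{l:regular} allows far more than $f_2(n)$ irregular BCs, so we cannot apply the lower bound of Lemma~\ref{l:known} to the whole unit square. We apply it to many small squares, using a randomly shifted grid as in \cite{Arora}.

Put $u_i=(h_i^1,h_i^2)$ and $v_i=(1-h_i^3,1-h_i^4)$. These $2n$ points are independent and uniform. If BC $i$ is 2-regular in the optimal packing, then its first two cells are the last two cells of a partner $j$. Then $u_i\le v_j$, and $\|v_j-u_i\|_1$ is the total gap of these two cells. The pairs $(u_i,v_j)$ obtained in this way form a matching $\mathcal M$. They use disjoint cells, so
\begin{equation}\label{e:length}
\sum_{(u_i,v_j)\in\mathcal M}\|v_j-u_i\|_1\le W.
\end{equation}

Let $\delta=n^{-2/5}$. Take a square grid of side $\delta$, shifted by an independent uniform vector from $[0,\delta)^2$. In each grid square $Q\subseteq[0,1]^2$, take a maximum matching of pairs $u_i\le v_j$ with both points in $Q$. Let $\Delta$ be the total number of points $u_i$ left unmatched in these squares.

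The pairs of $\mathcal M$ inside $Q$ form one of the competing matchings. So $\Delta$ is at most the number of BCs that are not 2-regular plus the number of pairs of $\mathcal M$ separated by the grid. A pair is separated with probability at most $\|v_j-u_i\|_1/\delta$. By \eqref{e:length} and Lemma~\ref{l:regular},
$$\E\Delta\le7\,\E W/\delta+O(n^{4/5}).$$

Now fix the shift. There are at least $(1/\delta-2)^2=\Omega(n^{4/5})$ squares $Q$. The numbers of points $u_i$ and $v_j$ in $Q$ are binomial with mean $\mu=n^{1/5}$, and given these numbers the points are independent and uniform in $Q$. Adding or deleting $O(\sqrt\mu)$ points on average makes both numbers equal to $\lfloor\mu\rfloor$. By Lemma~\ref{l:known}, the expected contribution of $Q$ to $\Delta$ is at least $d_2(\lfloor\mu\rfloor)-O(\sqrt\mu)=\Omega(n^{1/10}\log^{3/4}n)$. Thus $\E\Delta=\Omega(n^{9/10}\log^{3/4}n)$. Comparing the two estimates gives $\E W=\Omega(\sqrt n\log^{3/4}n)$.\qed
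\end{proof}

\begin{remark}
Replacing one BC changes $W$ by at most $2l$. By the Efron--Stein inequality, the variance of $W$ is $O(n)$. So $W/\E W\to1$ in probability for every fixed $l\ge4$.
\end{remark}

\section{BCs of different lengths}
Fix non-negative frequencies $\pi_1,\ldots,\pi_l$ with sum 1, and let $S$ contain $\pi_rn+O(1)$ BCs with $r$ bars. Hidden constants may now depend on $\pi$. Short BCs can cover the middle of a long one, which shortens the overlaps at its ends.

\begin{definition}
For $2k<r\le l$, a \emph{$k$-pattern} for $r$ is a multiset $P$ of integers from $\{1,\ldots,k\}$ whose sum $\|P\|$ lies in $[r-2k,r]$. Let $P_s$ be the multiplicity of $s$ in $P$. An integer $k\in[1,l]$ is \emph{admissible} if there are numbers $y_{r,P}\ge0$, indexed by these $r$ and their $k$-patterns, such that
\begin{equation}\label{e:lp}
\sum_Py_{r,P}=\pi_r\quad(2k<r\le l),\qquad\sum_{r,P}P_s\,y_{r,P}\le\pi_s\quad(1\le s\le k).
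\end{equation}
\end{definition}

The integer $\lceil l/2\rceil$ is always admissible. Let $k^*$ be the least admissible integer.

\begin{theorem}\label{t:mixed}
For fixed frequencies $\pi$ and independent uniform heights, $\E W=\Theta(\sqrt n)$ if $k^*=1$, and $\E W=\Theta(n^{1-1/k^*})$ if $k^*\ge3$. If $k^*=2$, then $\E W$ is $\Omega(\sqrt n)$ and $O(\sqrt n\log^{3/4}n)$. A polynomial algorithm attains the upper bounds.
\end{theorem}
\begin{proof}
Take $k=k^*$ and a solution of \eqref{e:lp}. The following assignment is made without looking at the heights. For each $y_{r,P}>0$, give the type $(r,P)$ to $y_{r,P}n-O(1)$ BCs with $r$ bars. For each of these BCs and each $s\le k$, reserve $P_s$ BCs with $s$ bars. By \eqref{e:lp}, there are enough BCs if the subtracted constants are large enough. Unreserved BCs with $r\le2k$ bars get the type $(r,\emptyset)$. Packing $O(1)$ BCs separately, we may assume that every unreserved BC has a type and that each type has an even number of BCs.

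For each type, write $r-\|P\|=k_1+k_2$ with $0\le k_1,k_2\le k$, and run algorithm $B$ with these parameters on the BCs of this type. Each BC has $\|P\|$ bars between its head and its tail, and they are alone in their cells. Cut them into consecutive windows with the lengths listed in $P$. For each $s\le k$, the windows of length $s$ and the reserved $s$-bar BCs are equally many independent uniform vectors. Find a maximum matching between them, put each matched BC into its window, and pack the unmatched ones separately.

If all matchings were perfect and no arc were deleted, the overlaps would save exactly $\nu/2-O(1)$ cells. By Lemmas~\ref{l:known} and~\ref{l:B}, the expected saving falls short of this by $O(f_k(n))$. This proves the upper bounds.

The bound $\Omega(\sqrt n)$ was shown in the proof of Theorem~\ref{t:main}. Now let $k^*\ge3$ and $k=k^*-1$. We claim that there is $\gamma>0$ such that, for large $n$ and any heights, every packing has at least $\gamma n$ BCs that are not $k$-regular. Otherwise, there is a sequence of packings with $n\to\infty$ in which the number of such BCs is $o(n)$. The lengths of the inner partners of a $k$-regular BC with $r>2k$ bars form a $k$-pattern for $r$. No BC is an inner partner of two $k$-regular BCs, since its cells would then hold three bars. Count the $k$-regular BCs with each pair $(r,P)$, divide by $n$, and pass to a convergent subsequence. The limit solves \eqref{e:lp}, contrary to the minimality of $k^*$.

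Lemma~\ref{l:regular} with $\delta=(\gamma/(2l^2n))^{1/k^*}$ now gives $\gamma n\le6\,\E W/\delta+\gamma n/2+o(n)$. Hence $\E W=\Omega(n^{1-1/k^*})$.\qed
\end{proof}

\begin{remark}
Both bounds for $k^*=2$ are attained, by 3-BCPP and by 4-BCPP. As another example, mix nine-bar and one-bar charts. The waste has order $n^{4/5}$ for $\pi_1<1/2$, order $n^{3/4}$ for $1/2\le\pi_1<3/4$, and order $n^{2/3}$ for $3/4\le\pi_1<5/6$.
\end{remark}

\section{Long BCs}
We return to equal lengths and let $l$ depend on $n$. For fixed $l$ the waste is $o(nl)$, and we now find how long this remains true. Put $\kappa=2\ln n/\ln\ln n$.

\begin{lemma}\label{l:high}
If $\varepsilon\in(0,1)$ is fixed, $K=\lfloor(1-\varepsilon)\kappa\rfloor$ and $m=\lfloor n/2\rfloor$, then $d_K(m)=o(n)$.
\end{lemma}
\begin{proof}
We match vectors from diagonally adjacent boxes of a non-uniform grid. Its profile is the squared sine, familiar as the density of least Fisher information on an interval. Let $M=\lceil K^{(1+\varepsilon)/2}\rceil$. Then $M^K=n^{1-\varepsilon^2+o(1)}=o(n)$ and $\sqrt K/M\to0$. Put $\lambda_t=\frac2M\sin^2(\pi t/M)$ for $t=0,\ldots,M$. We have $\lambda_0=\lambda_M=0$, $\sum_t\lambda_t=1$, and
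$$\sum_{t=1}^M\sqrt{\lambda_{t-1}\lambda_t}=\frac1M\sum_{t=1}^M\Big(\cos\frac\pi M-\cos\frac{(2t-1)\pi}M\Big)=\cos\frac\pi M.$$

Cut $[0,1]$, from left to right, into intervals $I_1,\ldots,I_{M-1}$ of lengths $\lambda_1,\ldots,\lambda_{M-1}$. Give $u\in X$ the label $\tau\in\{1,\ldots,M\}^K$ if $u_j\in I_{\tau_j-1}$ for all $j$. Give $v\in X'$ the label $\tau$ if $1-v_j\in I_{\tau_j}$ for all $j$. Vectors $u$ and $v$ with the same label fit.

The distributions $P$ and $P'$ of the two labels are products, so $\sum_\tau\sqrt{P_\tau P'_\tau}=\cos^K(\pi/M)$. By the Cauchy--Schwarz inequality,
$$\sum_\tau|P_\tau-P'_\tau|\le2\sqrt{1-\cos^{2K}(\pi/M)}\le2\pi\sqrt K/M=o(1).$$
The numbers of vectors with label $\tau$ are binomial. Matching within each label therefore gives
$$d_K(m)\le\sum_\tau\Big(m|P_\tau-P'_\tau|+\sqrt{mP_\tau}+\sqrt{mP'_\tau}\Big)\le o(m)+2\sqrt{mM^K},$$
which is $o(n)$.\qed
\end{proof}

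\begin{theorem}\label{t:long}
For $l$-BCPP with any sequence $l=l(n)\ge1$ and independent uniform heights,
$$\E\,OPT=nl-(1+o(1))\,n\min\Big\{\frac l2,\ \frac{2\ln n}{\ln\ln n}\Big\}.$$
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1/2)$ and take $K$ from Lemma~\ref{l:high}. Run algorithm $B$ with $k_1=\min\{\lfloor l/2\rfloor,K\}$ and $k_2=\min\{\lceil l/2\rceil,K\}$. Then $k_1+k_2=\min\{l,2K\}$. Lemma~\ref{l:B} holds for all $l$, and together with Lemma~\ref{l:high} it gives
$$nl-\E\,OPT\ge(1-o(1))\,n\min\{l/2,K\}.$$

In the other direction, $OPT\ge H$ gives $nl-\E\,OPT\le nl/2$. It remains to bound the saving in terms of $\kappa$. Number the BCs of an optimal packing in the order of their first cells, and let $\omega_i$ be the number of cells shared by BCs $i$ and $i+1$. The lengths are equal, so $OPT=nl-\sum_i\omega_i$. If $\omega_i=k$, then the $k$-tail of BC $i$ fits the $k$-head of BC $i+1$.

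Put $\gamma=\varepsilon/4$. Call a vector in $[0,1]^k$ \emph{light} if the sum of its coordinates is less than $k/2-k^{1/2+\gamma}$. By Hoeffding's inequality \cite{Hoeffding}, a uniform vector is light with probability at most $\exp(-2k^{2\gamma})$. If $u$ and $v$ fit and neither is light, then $\one-u-v$ lies in the simplex of non-negative vectors with sum at most $2k^{1/2+\gamma}$. For independent uniform $u$ and $v$, the probability of this is at most the volume of the simplex,
$$(2k^{1/2+\gamma})^k/k!\le(2ek^{\gamma-1/2})^k.$$

Let $k_0=\lceil(1+\varepsilon)\kappa\rceil$ and $x=2ek_0^{\gamma-1/2}$. Then $x\to0$, and for large $n$
$$x^{k_0}=n^{-(1+\varepsilon)(1-\varepsilon/2)+o(1)}\le n^{-1-\varepsilon/4}.$$
In our numbering, each BC has at most one predecessor and one successor. So a light head or tail accounts for at most one $\omega_i$, and
$$\E\sum_i\omega_i\le nk_0+\sum_{k\ge k_0}k\big(2n\exp(-2k^{2\gamma})+n^2x^k\big)=nk_0+o(n).$$
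Since $\varepsilon$ is arbitrary, the theorem follows.\qed
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{t:long}, let $l\ln\ln n/(4\ln n)\to c$. Then the density $\E H/\E\,OPT$ tends to $1$ if $c\le1$, to $c/(2c-1)$ if $1<c<\infty$, and to $1/2$ if $c=\infty$.
\end{corollary}

\section{Conclusion}
For independent uniform heights, we found the order of the expected waste of an optimal packing for every fixed number of bars. It is attained in polynomial time by packings with at most two bars in a cell. We also found the exponent of the waste for every fixed mixture of lengths, and the threshold $4\ln n/\ln\ln n$ on the number of bars above which a constant fraction of the strip must stay empty.

Two questions remain open. First, for mixtures with $k^*=2$, Theorem~\ref{t:mixed} does not say when a logarithmic factor is present. Second, we have not analyzed the lexicographic greedy algorithm $GA$\_LO of \cite{EMNP}. In the experiment of \cite{Posteriori}, its mean excess over the solver's lower bound is 7.8, 12.1 and 25.2 for $n=100$, 250 and 1000. These values are close to $0.8\sqrt n$, which suggests that its waste for two bars also has the optimal order.

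\end{document}
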